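# Second-Order Analysis of Variational Bayesian Latent Dirichlet Allocation in the Sparse Phase: Residual Topics and Condensation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the variational Bayesian (VB) free energy of latent Dirichlet allocation (LDA) when the vocabulary size $L$ and the number of documents grow proportionally. The document length $N$ lies between a constant multiple of $L$ and a power of $L$. We assume that the true word probabilities are of order $1/L$ and that the true factors are nondegenerate. For $N\asymp L$, the expansion of Nakajima et al. (2014) has remainder $o_p(L^2\log L)$. We give an explicit expansion with remainder $o_p(L)$ in three cases: (i) the number of topics is correct; (ii) the hyperparameters are in the sparse phase and $N/L\to\infty$; (iii) $N/L$ exceeds a constant and the document hyperparameter is below an explicit threshold within the sparse phase. In cases (ii) and (iii), each pruned topic retains about $\sigma_*L$ tokens, where $\sigma_*$ solves a scalar equation that does not involve the truth. When the word hyperparameter is below $1/2$, the new threshold splits the sparse phase in two. In the upper part, a positive fraction of the retained tokens condenses on $o_p(L)$ words if $N/L\to\infty$, while the free energy falls below our formula by order $L$ if $N/L$ is bounded.

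## 1 Introduction

Latent Dirichlet allocation (LDA) [1] explains a corpus by a small number of topics, and it is commonly fitted by variational Bayesian (VB) learning. When too many topics are supplied, the minimizer of the free energy may either use or prune the surplus. Watanabe and Watanabe [2] analyzed this choice for mixture models by expanding the free energy in the expected counts.

Nakajima et al. [3] carried that analysis over to LDA. Their Theorem 1 treats four limits of the document length $N$, the vocabulary size $L$ and the number $M$ of documents. In the limit where all three grow proportionally, it reads
$$F-S=H(M\alpha+L\eta)\log N+o_p(N^2\log N).$$
Here $F$ is the free energy, $S$ is the negative log-likelihood of the truth, $H$ is the number of topics, and $\alpha,\eta$ are the Dirichlet hyperparameters. The remainder is allowed to exceed the displayed term, so even the order of $F-S$ is left undetermined.

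Later work has gone in other directions. Hayashi [4] found the logarithmic coefficient of the exact Bayes free energy for fixed $L$ and $M$. Pati et al. [5] proved risk bounds for VB. Zhong et al. [6] found the order of the mean-field error when the topics are known. Ghorbani et al. [7] exhibited an instability of mean-field inference in a proportional limit of a topic model with Gaussian noise. Closest to our aim, Pham et al. [8] went beyond the logarithmic term for overfitted mixtures of fixed dimension, where redundant components keep bounded counts in the sparse phase.

In this paper, we go beyond the logarithmic term for LDA with growing $L$ and $M$, under the positivity and nondegeneracy assumptions of Section 2.3. A preliminary step gives the leading term with remainder $O_p(L)$ for all hyperparameters. Our main result, Theorem 1, identifies the term of order $L$ when $H$ is correct, and in the sparse phase when documents are long enough relative to the vocabulary. It also locates a second transition inside the sparse phase, which the leading term does not show.

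## 2 Formulation

### 2.1 Latent Dirichlet Allocation

Each of $M$ documents has $N$ tokens from a vocabulary of $L$ words. The rows of $\Theta\in\mathbb R^{M\times H}$ and the columns of $B\in\mathbb R^{L\times H}$ have independent symmetric Dirichlet priors with parameters $\alpha>0$ and $\eta>0$, respectively. A token of document $m$ draws a label $h$ from row $m$ of $\Theta$, and then a word from column $h$ of $B$. Let $n_{lm}$ count word $l$ in document $m$.

### 2.2 Variational Bayesian Learning

With $\mathcal D$ the corpus and $z$ the labels, the VB free energy is
$$F=\min_{q=q(\Theta,B)q(z)}\left\langle\log\frac{q(\Theta,B)q(z)}{p(\mathcal D,z,\Theta,B)}\right\rangle_q .\tag{1}$$
By a VB solution we mean any global minimizer.

### 2.3 Asymptotic Setup

The corpus is generated from deterministic matrices $B^*,\Theta^*$ with $r\le H$ topics. Let $\beta_l$ and $\theta_m$ be the rows of $\beta=LB^*$ and $\theta=\Theta^*$, and put
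$$K=H-r,\quad \rho=\frac NL,\quad p=\beta\theta^\top,\quad \mu=\mathbb En=\rho p,\quad S=-\sum_{l,m}n_{lm}\log\frac{\mu_{lm}}N .$$
We fix $H,r,\alpha,\eta$, let $L\to\infty$, and assume the following for some $c_0\in(0,1)$.

**(A1)** $M/L\to\kappa\in(0,\infty)$ and $c_0\le\rho\le L^{1/c_0}$.

**(A2)** The empirical distributions of the $\theta_m$ and of the $\beta_l$ converge weakly to compactly supported laws $\nu$ and $\omega$. Every $\theta_m$ lies in $\operatorname{supp}\nu$ and every $\beta_l$ in $\operatorname{supp}\omega$. Moreover, $p_{lm}\ge c_0$.

**(A3)** For every unit vector $\mathbf e\in\mathbb R^r$ and every $t\ge1/L$, the fraction of documents with $|\mathbf e\cdot\theta_m|\le t$ is at most $t^{c_0}/c_0$. The same holds for the $\beta_l$.

For example, draw the $\theta_m$ from any Dirichlet law, and draw the $\beta_l$ uniformly from $[\frac12,\frac32]^r$ in pairs symmetric about $\mathbf 1$. The Vapnik–Chervonenkis inequality for slabs then gives (A3) almost surely for large $L$.

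Positive constants $c,C$ depend only on $H,r,\alpha,\eta,\kappa,c_0,\nu,\omega$. In particular, **they do not depend on $\rho$**. All estimates of random quantities hold on an event whose probability tends to one, and $O(\cdot)$ and $o(\cdot)$ are uniform on that event. Arithmetic between $L\times M$ matrices is entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. By (A3), $\beta^\top\beta$ and $\theta^\top\theta$ have all eigenvalues in $[cL,CL]$.

## 3 Theoretical Analysis

We separate the free energy into a penalty and a likelihood term, evaluate each, and combine them. Proofs are in the appendices.

### 3.1 Explicit Form of the Free Energy

For $a>0$ and $t\ge0$, define
$$f_a(t)=t\log t-t-\log\frac{\Gamma(a+t)}{\Gamma(a)},\qquad k(t)=(\eta+t)\log(\eta+t)-\eta\log\eta-t\log t,$$
and let $\gamma_a=\log\Gamma(a)-\frac12\log2\pi$. Stirling's formula gives
$$\begin{aligned}f_a(t)&=(\tfrac12-a)\log(1+t)+\gamma_a+o(1)&&(t\to\infty),\\ k(t)&=\eta\log(1+t)+\eta-\eta\log\eta+o(1)&&(t\to\infty),\\ -f_{L\eta}(s)&=Lk(s/L)+O(\log N)&&(0\le s\le MN).\end{aligned}\tag{2}$$

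An *assignment* is an array $x_{lmh}\ge0$ with $\sum_hx_{lmh}=n_{lm}$. Topic $h$ has word counts $w_{lh}=\sum_mx_{lmh}$, document counts $d_{mh}=\sum_lx_{lmh}$, and size $s_h=\sum_lw_{lh}$. Put $Q_h=w_hd_h^\top/s_h$, with $Q_h=0$ if $s_h=0$. Put $Q=\sum_hQ_h$ and
$$R_h=\sum_mf_\alpha(d_{mh})+\sum_lf_\eta(w_{lh})-f_{L\eta}(s_h).$$
For a nonnegative $L\times M$ matrix $P$, let
$$\ell(P)=\sum_{l,m}\Big(n\log\frac P\mu-P+\mu\Big)_{lm},\qquad D(P)=\|\sqrt P-\sqrt\mu\|^2 .$$
We write $\mathrm{KL}(P\|P')=\sum(P\log(P/P')-P+P')$.

**Lemma 1** *We have $F=\min_xF(x)$, where*
$$F(x)-S=-Mf_{H\alpha}(N)+\sum_hR_h+\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}\,\mu_{lm}}{n_{lm}(Q_h)_{lm}}.\tag{3}$$
*The last sum is at least $-\ell(Q)$. Suppose that $x_{\cdot\cdot h}=nQ'_h/Q'$, where the $Q'_h$ are nonnegative of rank at most one and $Q'=\sum_hQ'_h>0$. Then the last sum equals $-\ell(Q')-\sum_h\mathrm{KL}(Q_h\|Q_h')$.*

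### 3.2 Asymptotic Analysis of the Likelihood Term

The first bound has no logarithmic factor, even when the expected counts $\mu_{lm}$ stay bounded.

**Lemma 2** *Simultaneously for all nonnegative $P$ of rank at most $H$ with the same row and column sums as $n$,*
$$\ell(P)\le CL-cD(P).$$

At rank $r$ we obtain the exact constant. Put
$$\Lambda=\frac{(r-1)M+rL}2,\qquad \varepsilon=L^{-1/8},\qquad P(U,V)=\rho(\beta+U)(\theta+V)^\top .$$
Call the pair $(U,V)$, with rows $u_l,v_m$, *local* if $\|U\|+\|V\|=O(\rho^{-1/2})$.

**Lemma 3**

*(a) If $P\ge0$ has rank at most $r$, row and column sums $O(N)$, and $D(P)=O(L)$, then $P=P(U,V)$ for a local pair.*

*(b) Uniformly over local pairs with $P(U,V)\ge0$, we have $\ell(P(U,V))\le\Lambda+o(L)$.*

*(c) Given $O(L^{1-c})$ words and documents, there is a local pair whose rows vanish at them, whose rows all have norm at most $\varepsilon$, and for which $\ell(P(U,V))=\Lambda+o(L)$.*

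### 3.3 Asymptotic Analysis of the VB Solution

From now on, order the topics of a VB solution so that $s_1\ge\dots\ge s_H$. Define
$$\alpha_{\rm s}=\frac12+\frac{\min(\eta,\frac12)}\kappa .$$
The counting method of [2, 3], combined with Lemma 2, gives the leading term.

**Proposition 1** *Under (A1)–(A3), for all $\alpha,\eta>0$,*
$$F=S+\Big[\Lambda+K\min\Big\{M\alpha,\ \tfrac M2+L\min(\eta,\tfrac12)\Big\}\Big]\log N+O(L).$$
*Every VB solution has $D(Q)\le CL$ and $s_r\ge cMN$. For $h>r$, we have $s_h\le CL$ if $\alpha<\alpha_{\rm s}$, and $s_h\ge cMN$ if $\alpha>\alpha_{\rm s}$.*

We call $\alpha<\alpha_{\rm s}$ the *sparse phase*, and its topics $h>r$ *residual*. The next term comes from two finite-dimensional problems.

The first concerns a residual topic. Let $\Psi$ be the digamma function and $\varphi(t)=t-e^{\Psi(t)}$. For $a<\frac12$, let $t_a$ solve $\varphi(a+t_a)=a$. For $a\ge\frac12$, let $t_a=\infty$. Put $\bar f_a(t)=f_a(\min(t,t_a))$ and
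$$g(\sigma)=\kappa\bar f_\alpha(\sigma/\kappa)+\bar f_\eta(\sigma)+k(\sigma).$$
For $\eta<\frac12$, define a second threshold $\alpha_{\rm c}$ by
$$\kappa\exp\Psi(\alpha_{\rm c}+t_\eta/\kappa)=\eta+t_\eta .\tag{4}$$
For $\eta\ge\frac12$, set $\alpha_{\rm c}=\alpha_{\rm s}$.

**Lemma 4** *The number $t_a$ is well defined. The function $f_a$ is strictly convex and decreasing on $(0,t_a)$, and strictly increasing beyond $t_a$. Hence $\bar f_a$ is convex and $\bar f_a\le f_a$.*

*If $\alpha<\alpha_{\rm s}$, then $g$ strictly decreases up to a point $\sigma_*\in(0,\kappa t_\alpha)$ and strictly increases after it. This point is the unique positive root of*
$$\kappa\{\alpha-\varphi(\alpha+\sigma/\kappa)\}=\min\{\eta,\ \sigma\varphi(\eta+\sigma)e^{-\Psi(\eta+\sigma)}\}.\tag{5}$$
*We have $\sigma_*<t_\eta$ if $\alpha<\alpha_{\rm c}$, and $\sigma_*>t_\eta$ if $\alpha_{\rm c}<\alpha<\alpha_{\rm s}$. If $\eta<\frac12$, then $\eta/\kappa<\alpha_{\rm c}<\alpha_{\rm s}$.*

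The second problem selects a factorization of the truth. Let $\mathcal A$ consist of the invertible $r\times r$ matrices $A$ such that $\mathbf 1^\top A=\mathbf 1^\top$, $Ay\ge0$ on $\operatorname{supp}\nu$, and $A^{-\top}y\ge0$ on $\operatorname{supp}\omega$. With $\bar\theta=\int y\,d\nu$, put
$$\Phi(A)=\sum_{h=1}^r\Big\{\kappa(\tfrac12-\alpha)\!\int\!\log(Ay)_h\,d\nu+(\tfrac12-\eta)\!\int\!\log(A^{-\top}y)_h\,d\omega+\tfrac12\log(A\bar\theta)_h\Big\}.$$
Appendix F.1 shows that $\Phi$ attains its minimum on $\mathcal A$. Our second-order coefficient is
$$\Xi=\kappa\Big(r\gamma_\alpha-\gamma_{H\alpha}-\frac{r-1}2\Big)+r\Big(\gamma_\eta+\eta-\eta\log\eta+\frac{\log\kappa-1}2\Big)+\min_{\mathcal A}\Phi+Kg(\sigma_*),$$
where the last term is omitted if $K=0$.

**Theorem 1** *Assume (A1)–(A3), and suppose that $H=r$ or $\alpha<\alpha_{\rm s}$. Define $\Delta$ by*
$$F=S+(\Lambda+KM\alpha)\log N+(\Xi-\Delta)L .\tag{6}$$

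1. *We have $-o_p(1)\le\Delta\le C(L/N)^{1/4}+o_p(1)$. In particular, $\Delta=o_p(1)$ if $N/L\to\infty$.*
2. *If $H=r$, then $\Delta=o_p(1)$ for all $\alpha,\eta>0$.*
3. *If $\alpha<\alpha_{\rm c}$, there is a constant $\rho_0$ such that $\Delta=o_p(1)$ whenever $N/L\ge\rho_0$.*
4. *If $H>r$, $\alpha_{\rm c}<\alpha<\alpha_{\rm s}$ and $N/L$ is bounded, there is $c_1>0$ such that $\Delta\ge c_1$ with probability tending to one.*

Part 3 applies throughout the sparse phase when $\eta\ge\frac12$. When $\eta<\frac12$, it applies in particular if $\kappa\alpha\le\eta$. Part 4 shows that, for $H>r$ and bounded $N/L$, the threshold $\alpha_{\rm c}$ in part 3 cannot be raised.

**Corollary 1** *Assume (A1)–(A3) and $H>r$. Suppose either that $\alpha<\alpha_{\rm s}$ and $N/L\to\infty$, or that $\alpha<\alpha_{\rm c}$ and $N/L\ge\rho_0$. Then every residual topic satisfies $s_h/L\to\sigma_*$ in probability. Outside $o_p(L)$ documents and words, uniformly,*
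$$d_{mh}=\sigma_*/\kappa+o_p(1),\qquad w_{lh}=\min(\sigma_*,t_\eta)+o_p(1).$$
*Hence, if $\alpha<\alpha_{\rm c}$, no set of $o(L)$ words carries a nonvanishing fraction of the topic. If $\alpha_{\rm c}<\alpha<\alpha_{\rm s}$ and $N/L\to\infty$, a set of $o_p(L)$ words carries the fraction $1-t_\eta/\sigma_*+o_p(1)$.*

A typical word thus takes at most $t_\eta$ tokens of a residual topic, and any excess accumulates on a few words. This resembles condensation in balls-in-boxes models [9].

## 4 Conclusion

Under (A1)–(A3), we have obtained the VB free energy of LDA up to $o_p(L)$ in the cases listed in Theorem 1. In those cases, each residual topic adds $Lg(\sigma_*)$ to Eq.(3), whatever the truth is.

Our results concern global minimizers, and they exclude truths with zero word probabilities. For $H>r$, we have not found the exact term of order $L$ when $\alpha\ge\alpha_{\rm s}$. Nor have we found it for bounded $N/L$ when $\alpha\ge\alpha_{\rm c}$ or $N/L<\rho_0$. We have not computed $\rho_0$.

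## References

[1] D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *JMLR*, 3, 2003.

[2] K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *JMLR*, 7, 2006.

[3] S. Nakajima, I. Sato, M. Sugiyama, K. Watanabe, and H. Kobayashi. Analysis of variational Bayesian latent Dirichlet allocation: Weaker sparsity than MAP. *NIPS*, 2014.

[4] N. Hayashi. The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. *Neural Networks*, 2021.

[5] D. Pati, A. Bhattacharya, and Y. Yang. On statistical optimality of variational Bayes. *AISTATS*, 2018.

[6] C. Zhong, S. Mukherjee, and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893, 2025.

[7] B. Ghorbani, H. Javadi, and A. Montanari. An instability in variational inference for topic models. *ICML*, 2019.

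[8] T. M. Pham, D. Le, and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309, 2026.

[9] P. Bialas, Z. Burda, and D. Johnston. Condensation in the backgammon model. *Nuclear Physics B*, 493, 1997.

[10] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[11] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[12] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[13] N. Elezović, C. Giordano, and J. Pečarić. The best bounds in Gautschi's inequality. *Mathematical Inequalities and Applications*, 3, 2000.

## A Proof of Lemma 1

Given $q(\Theta,B)$, the optimal labels in Eq.(1) are independent, with a law that depends only on $(l,m)$. Write this law as $x_{lmh}/n_{lm}$. Given such labels, the optimal $q(\Theta,B)$ is a product of Dirichlet laws with parameters $\alpha+d_{mh}$ and $\eta+w_{lh}$. The resulting value is
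$$\begin{aligned}F(x)=\sum x\log\frac xn&+\sum_m\Big\{\log\frac{\Gamma(H\alpha+N)}{\Gamma(H\alpha)}-\sum_h\log\frac{\Gamma(\alpha+d_{mh})}{\Gamma(\alpha)}\Big\}\\&+\sum_h\Big\{\log\frac{\Gamma(L\eta+s_h)}{\Gamma(L\eta)}-\sum_l\log\frac{\Gamma(\eta+w_{lh})}{\Gamma(\eta)}\Big\}.\end{aligned}$$
Substituting the definition of $f_a$ gives Eq.(3). The lower bound follows from the log-sum inequality over $h$ and from $\sum Q=\sum\mu$.

If $x_{\cdot\cdot h}=nQ_h'/Q'$, the last sum in Eq.(3) is
$$-\sum n\log\frac{Q'}\mu-\sum_h\sum x_{\cdot\cdot h}\log\frac{Q_h}{Q_h'}.$$
On the support of $Q_h$, the last logarithm is a function of $l$ plus a function of $m$. Its weight $x_{\cdot\cdot h}$ can therefore be replaced by $Q_h$, which has the same margins. This gives the stated identity. □

## B Proof of Lemma 2

We first collect estimates on the noise $\xi=n/\mu-1$. For a fixed matrix $G$, multinomial sampling gives
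$$\mathbb E\exp\langle n,G\rangle\le\exp\sum\mu(e^G-1).$$
Taking $G=\log(P/\mu)$ and $G=\frac12\log(P/\mu)$ shows that, for fixed $P>0$,
$$\mathbb Ee^{\ell(P)}\le1,\qquad\mathbb Ee^{(\ell(P)+D(P))/2}\le1.\tag{7}$$
The same bound yields Bernstein's inequality. For a deterministic vector $a$, with probability $1-O(1/L)$,
$$\max_m\Big|\sum_l\xi_{lm}a_l\Big|\le C\Big(\|a\|\sqrt{\frac{\log L}\rho}+\|a\|_\infty\frac{\log L}\rho\Big),\tag{8}$$
and likewise for rows. We use this for a bounded number of vectors.

Next, consider independent centered $L\times M$ matrices $X_i$ with $\|X_i\|_{\rm op}\le b$. Let $v$ bound the operator norms of $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$. The matrix Bernstein inequality [10] states that
$$\Pr\Big(\Big\|\sum X_i\Big\|_{\rm op}>t\Big)\le(L+M)e^{-t^2/(2v+2bt/3)}.$$
Both $\rho\xi$ and $\rho\xi/p$ are such sums over tokens, with $b\le C$ and $v\le CN$. Hence
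$$\|\xi\|_{\rm op}+\|\xi/p\|_{\rm op}\le C\sqrt{L\log L/\rho}.\tag{9}$$

We also have
$$\text{every row and column of $\xi$ has norm at most }C\sqrt{L/\rho}.\tag{10}$$
Indeed, for binomial or Poisson counts with mean $\mu_{lm}\ge c$, each moment of $\mu_{lm}\xi_{lm}^2$ is bounded. A sum of $O(L)$ independent such terms therefore exceeds $CL$ with probability smaller than any power of $L$. A row has independent binomial counts. A column consists of independent Poisson counts conditioned on an event of probability at least $1/(3\sqrt N)\ge L^{-C}$. A union bound proves Eq.(10).

In particular, the row sums of $n$ are $O(N)$. For any $P\ge0$ with row and column sums $O(N)$, Cauchy–Schwarz gives
$$\|(P-\mu)_{\cdot m}\|_1^2\le CND_m,\qquad\|(P-\mu)_{l\cdot}\|_1^2\le CND_l,\tag{11}$$
where $D_m$ and $D_l$ are the contributions of that column and row to $D(P)$.

To prove the lemma, we combine a PAC-Bayesian change of measure [11] with the device of averaging a model with the truth [12]. Put a prior $\pi$ on independent triples $(b_j,X_j,Y_j)$, $j\le H+r$. Here $b_j=2^i\sqrt L$ with probability $2^{-i-1}$ for $i\ge0$. The coordinates of $X_j\in\mathbb R^L$ and $Y_j\in\mathbb R^M$ are independent with density $\frac12(1+|t|)^{-2}$. Set
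$$\widetilde P=\mu+\frac{\sqrt\rho}2\sum_j\frac{X_jY_j^\top}{b_j}.$$
By Eq.(7), Markov's inequality and Jensen's inequality, the following holds with probability at least $1-e^{-L}$. Every law $\pi'$ supported on $\{\widetilde P>0\}$ satisfies
$$\mathbb E_{\pi'}[\ell(\widetilde P)+D(\widetilde P)]\le2\,\mathrm{KL}(\pi'\|\pi)+2L.\tag{12}$$

Given $P$, take a singular value decomposition $(P-\mu)/\sqrt\rho=\sum_j\lambda_ja_ja_j'^\top$. Let $b_j$ be the least allowed value that is at least $\lambda_j$. Under $\pi'$, put $X_j=b_ja_j+\delta_j$ and $Y_j=\lambda_ja_j'+\delta_j'$, where the coordinates of $\delta_j,\delta_j'$ are independent and uniform on $[-c,c]$. Then $\widetilde P=(P+\mu+E)/2$ with $\mathbb E_{\pi'}E=0$. For small $c$,
$$|E|\le\mu/2,\qquad\mathbb E_{\pi'}E_{lm}^2\le C\rho\sum_j(a_{jl}^2+a_{jm}'^2+1/L).$$
Since the margins of $n$ and $\mu$ are $O(N)$, it follows that $\sum(n+\mu)\mathbb E_{\pi'}E^2/\mu^2\le CL$.

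Concavity of $\ell$ and the bound $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$ give
$$\mathbb E_{\pi'}\ell(\widetilde P)\ge\ell(P)/2-CL.$$
Since $D((P+\mu)/2)\ge D(P)/16$, we also have $\mathbb E_{\pi'}D(\widetilde P)\ge D(P)/32-CL$.

It remains to bound the divergence. By Eq.(11),
$$\|\lambda_ja_j\|_1=\rho^{-1/2}\|(P-\mu)a_j'\|_1\le\rho^{-1/2}\Big(\sum_m\|(P-\mu)_{\cdot m}\|_1^2\Big)^{1/2}\le C\sqrt{LD(P)}.$$
The same holds for $\lambda_ja_j'$. As $b_j\le\max(\sqrt L,2\lambda_j)$, both $\|X_j\|_1$ and $\|Y_j\|_1$ are at most $C(L+\sqrt{LD(P)})$. The choice of $b_j\le L^C$ costs $O(\log L)$. Concavity of the logarithm thus gives
$$\mathrm{KL}(\pi'\|\pi)\le CL\log(2+D(P)/L).$$
Insert these estimates in Eq.(12), and absorb the logarithm into $D(P)/64+CL$. □

## C Proof of Lemma 3

**Part (a).** Put $\theta^+=\theta(\theta^\top\theta)^{-1}$, define $\beta^+$ likewise, and let $P_1=P/\rho$. Write
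$$P_1\theta^+=\beta+U_0,\qquad P_1^\top\beta^+=\theta+V.$$
The rows of $\theta^+$ and $\beta^+$ are $O(1/L)$, so Eq.(11) gives $\|U_0\|^2+\|V\|^2\le CD(P)/N\le C/\rho$. Therefore $A_0=\beta^{+\top}P_1\theta^+=I+O((\rho L)^{-1/2})$ is invertible. As $P_1$ has rank at most $r$, we have $P_1=(\beta+U_0)A_0^{-1}(\theta+V)^\top$. Take $U=(\beta+U_0)A_0^{-1}-\beta$.

**The quadratic problem.** The matrices $X=U\theta^\top+\beta V^\top$ form a space of dimension $r(L+M)-r^2$. On it, define
$$\|X\|_p^2=\rho\sum X^2/p,\qquad q(X)=\rho\langle\xi,X\rangle-\tfrac12\|X\|_p^2 .$$
Then $\max q=\frac12\|\Pi(\sqrt\mu\,\xi)\|^2$, where $\Pi$ is the orthogonal projection onto the matrices $\sqrt{\rho/p}\,X$.

The covariance of $\sqrt\mu\,\xi$ is the identity minus the projection onto the $M$ matrices obtained by keeping one column of $\sqrt\mu$. These lie in the range of $\Pi$, so $\mathbb E\max q=\Lambda-r^2/2$. Moreover, $\Pi(\sqrt\mu\,\xi)$ is a sum over tokens of independent centered terms $Z_i$ with $\|Z_i\|^2\le C/\rho$. Hence
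$$\operatorname{Var}\Big\|\sum Z_i\Big\|^2\le\sum_i\mathbb E\|Z_i\|^4+2\sum_{i\ne j}\mathbb E\langle Z_i,Z_j\rangle^2\le CL.$$
Thus $\max q=\Lambda+o(L)$.

The maximizer has $\|X\|_p^2=O(L)$. Represent it with $V^\top\theta=0$, so that $\|X\|^2=\|U\theta^\top\|^2+\|\beta V^\top\|^2$. This pair is local.

**Truncation.** Take any local pair. Declare $j=O(L^{1-c})$ words and documents exceptional, including the $O(L^{1/4})$ whose row has norm above $\varepsilon$. Setting their rows to zero gives $(U^\circ,V^\circ)$ and a corresponding matrix $X^\circ$. A cell is exceptional if its word or its document is.

By Eq.(8), applied to the columns of $\theta$ and $\beta$, and by Cauchy–Schwarz,
$$\rho|\langle\xi,X-X^\circ\rangle|\le C\sqrt{jL\log L}=o(L).$$
The exceptional cells contribute at most $Cj\rho(\|U\|^2+\|V\|^2)=O(j)$ to $\|X^\circ\|_p^2$. They also support $X-X^\circ$, and $\|X-X^\circ\|_p^2=O(L)$. Expanding $q$ gives
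$$q(X^\circ)\ge q(X)-o(L).\tag{13}$$

**Parts (b) and (c).** With $Y=X+UV^\top=P(U,V)/\rho-p$, we have
$$\ell(P(U,V))=\rho\langle\xi,Y\rangle-\sum n\{Y/p-\log(1+Y/p)\}.\tag{14}$$
By Eq.(9) and the truncation estimate, the first term is $\rho\langle\xi,X^\circ\rangle+o(L)$.

Let $Y^\circ$ be $Y$ with the exceptional cells set to zero. Its entries are $O(\varepsilon)$, so the other cells contribute
$$(\tfrac12+O(\varepsilon))\big\{\|Y^\circ\|_p^2+\rho\langle\xi/p,(Y^\circ)^2\rangle\big\}$$
to the sum in Eq.(14). The entrywise square $(Y^\circ)^2$ has rank at most $4r^2$ and norm $O(\varepsilon\sqrt{L/\rho})$. By Eq.(9), the second term in braces is $O(\varepsilon L\sqrt{\log L})=o(L)$. Also,
$$\|Y^\circ-X^\circ\|_p^2\le Cj+C\rho\|U\|^2\|V\|^2=o(L).$$

The exceptional cells contribute nonnegative terms to the sum in Eq.(14). Hence $\ell(P(U,V))\le q(X^\circ)+o(L)$, which proves (b). Applied to $(U^\circ,V^\circ)$ with no exceptional cells, the same calculation gives $\ell(P(U^\circ,V^\circ))=q(X^\circ)+o(L)$. Starting from the maximizer of $q$ and using Eq.(13) proves (c). □

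## D Proof of Proposition 1

Put
$$\tau_h=\log(1+s_h/L),\qquad\Omega=L\min(\eta,\tfrac12)-M(\alpha-\tfrac12)_+ .$$
By Eq.(2),
$$R_h=(\tfrac12-\alpha)\sum_m\log(1+d_{mh})+(\tfrac12-\eta)\sum_l\log(1+w_{lh})+L\eta\tau_h+O(L).\tag{15}$$

**Margins of trial assignments.** Let $x_{\cdot\cdot h}=nQ_h'/Q'$. Suppose that $Q'=(1+o(1))\mu$ and $Q_h'=(1+o(1))ab^\top$ entrywise, for deterministic nonnegative vectors $a,b$. Then $x_{\cdot\cdot h}=(1+o(1))(1+\xi)ab^\top$, and Eq.(8) gives
$$\begin{aligned}d_{mh}&=(1+o(1))\|a\|_1b_m&&\text{if }\|a\|_\infty\le L^{-1/2}\|a\|_1,\\ w_{lh}&=(1+o(1))\|b\|_1a_l&&\text{if }\|b\|_\infty\le L^{-1/2}\|b\|_1.\end{aligned}\tag{16}$$

**Upper bound.** Take $Q_h'=\rho\beta_{\cdot h}\theta_{\cdot h}^\top$ for $h\le r$, and $Q_h'=0$ otherwise. Then $Q'=\mu$ and $\ell(Q')=0$. By (A3), $\sum_m\log(1+N\theta_{mh})=M\log N+O(L)$, and likewise for words. Eqs.(15) and (16) give
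$$R_h=\{(\tfrac12-\alpha)M+\tfrac L2\}\log N+O(L)\qquad(h\le r).$$

If $\Omega<0$, divide $Q_1'$ among topic 1 and the $K$ unused topics. For $\eta\ge\frac12$, use equal copies. For $\eta<\frac12$, partition the vocabulary into $K+1$ nearly equal groups; by (A3), each group has $\sum\beta_{l1}\ge cL$. In both cases, Eq.(15) shows that $\sum R_h$ changes by $K\Omega\log N+O(L)$. Lemma 1 now gives
$$F-S\le\{\Lambda+KM\alpha+K\min(\Omega,0)\}\log N+CL.\tag{17}$$

**Lower bound.** Consider a VB solution. Since $R_h=O(L\log N)$, Eq.(17) and Lemmas 1 and 2 imply $D(Q)\le CL\log L$. By Eq.(11), all but $O(\sqrt L\log L)$ columns of $Q-\mu$ have $\ell^1$ norm at most $CNL^{-1/4}$.

For a set $I$ of $r-1$ topics, choose a unit vector $\mathbf e'$ such that $\beta\mathbf e'$ is orthogonal to $w_h$ for all $h\in I$. Let $\mathbf e_I$ be the unit vector in the direction of $\beta^\top\beta\mathbf e'$. Pairing the bounded vector $\beta\mathbf e'$ with column $m$ of $Q-\mu$ yields
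$$\sum_{h\notin I}d_{mh}\ge cN|\mathbf e_I\cdot\theta_m|-\|(Q-\mu)_{\cdot m}\|_1.\tag{18}$$
Taking $I=\{1,\dots,r-1\}$ and using (A3) gives $s_r\ge cMN$. Hence $\tau_h=\log N+O(1)$ for $h\le r$.

Next put $\delta_m=\min_I|\mathbf e_I\cdot\theta_m|$. Apply Eq.(18) with $I$ the $r-1$ largest topics of document $m$. Outside $O(L^{1-c})$ documents, we have $\delta_m\ge\varepsilon$ and the $r$-th largest $d_{mh}$ is at least $cN\delta_m$. By (A3), $\sum_{\delta_m\ge\varepsilon}\log(1/\delta_m)\le CL$. This proves the first inequality below, and Jensen's inequality proves the second:
$$rM\log N-CL\le\sum_{m,h}\log(1+d_{mh})\le rM\log N+M\sum_{h>r}\tau_h+CL.$$
Exchanging words and documents gives the same bounds for the $w_{lh}$, with $L$ in place of $M$.

Insert these bounds in Eq.(15) according to the signs of $\frac12-\alpha$ and $\frac12-\eta$. Lemmas 1 and 2 then give
$$F-S\ge(\Lambda+KM\alpha)\log N+\Omega\sum_{h>r}\tau_h+cD(Q)-CL.$$
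Note that $0\le\tau_h\le\log N+C$. Also, $\Omega\ge cL$ if $\alpha<\alpha_{\rm s}$, and $\Omega\le-cL$ if $\alpha>\alpha_{\rm s}$. Comparison with Eq.(17) proves all the assertions. □

## E Proof of Lemma 4

The function $\varphi$ increases strictly from $0$ to $\frac12$. This is known [13], and we recall the argument. When $t$ increases by one, $\Psi'^2+\Psi''$ decreases by
$$2t^{-2}\{\Psi'(t)-1/t-1/(2t^2)\}>0.$$
It tends to zero at infinity, so it is positive. Hence $e^\Psi$ is strictly convex with slope tending to one, and $\varphi'>0$. The limits follow from $\Psi(0+)=-\infty$ and $\Psi(t)=\log t-1/(2t)+O(t^{-2})$.

Since $\varphi(a)<a$, the number $t_a$ is well defined. The identity
$$f_a'(t)=\log t-\Psi(a+t)=-\log\Big(1+\frac{a-\varphi(a+t)}t\Big)$$
gives the claims about $f_a$.

Let $\chi(\sigma)$ be the right side of Eq.(5). It equals $\varphi(\eta+\sigma)e^{f_\eta'(\sigma)}$ for $\sigma<t_\eta$, and $\eta$ for $\sigma\ge t_\eta$. It is therefore positive and nondecreasing, with limits $0$ and $\min(\eta,\frac12)$. Direct differentiation gives
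$$g'(\sigma)=\log\frac{\sigma+\chi(\sigma)}{\sigma+\kappa\{\alpha-\varphi(\alpha+\sigma/\kappa)\}_+}.$$
Thus $g'$ has the sign of $\chi(\sigma)-\kappa\{\alpha-\varphi(\alpha+\sigma/\kappa)\}$. This expression increases strictly from $-\kappa e^{\Psi(\alpha)}$ to $\kappa(\alpha_{\rm s}-\alpha)$, so it has a unique zero $\sigma_*$. As $\chi(\sigma_*)>0$, we have $\sigma_*/\kappa<t_\alpha$.

For $\eta<\frac12$, the value of the expression at $t_\eta$ is $\eta+t_\eta-\kappa e^{\Psi(\alpha+t_\eta/\kappa)}$. This gives the comparison with $\alpha_{\rm c}$. Finally, Eq.(4) is equivalent to $\alpha_{\rm c}=\eta/\kappa+\varphi(\alpha_{\rm c}+t_\eta/\kappa)$, so $\eta/\kappa<\alpha_{\rm c}<\alpha_{\rm s}$. □

## F Proof of Theorem 1

We evaluate the $r$ dominant topics, construct a trial assignment, and bound what the residual topics can gain by fitting noise.

### F.1 Dominant Topics

The set $\mathcal A$ contains the identity. Each $A\in\mathcal A$ maps $\operatorname{supp}\nu$, which spans $\mathbb R^r$, into the simplex. So $A$ is bounded. Each coordinate of $A^{-\top}y$ is nonnegative with $\omega$-mean one, so (A3) bounds $A^{-1}$. Thus $\mathcal A$ is compact.

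Assumption (A3) passes to $\nu$ and $\omega$, and makes $\log|\mathbf e\cdot y|$ uniformly integrable. Hence $\Phi$ is continuous. Together with (A2), it also gives
$$\frac1M\sum_{m:\,|\mathbf e\cdot\theta_m|\ge\sqrt\varepsilon}\log|\mathbf e\cdot\theta_m|\longrightarrow\int\log|\mathbf e\cdot y|\,d\nu,$$
uniformly for $\mathbf e$ in compact subsets of $\mathbb R^r\setminus\{0\}$. The same holds for words.

Suppose that $A_L\to A\in\mathcal A$ and $s_h/(MN)\to(A\bar\theta)_h$ for $h\le r$. Suppose also that, outside $O(L^{1-c})$ documents and words,
$$d_{mh}=(1+o(1))N|(A_L\theta_m)_h|,\qquad w_{lh}=(1+o(1))\frac{s_h}L|(A_L^{-\top}\beta_l)_h|.\tag{19}$$
Discard in addition the $O(L^{1-c})$ indices at which one of these absolute values is below $\sqrt\varepsilon$. Each discarded index contributes $O(\log N)$ to $R_h$, and the remaining counts tend to infinity. Eq.(2) gives $\sum_{h\le r}R_h=\mathcal R(A)+o(L)$, where
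$$\mathcal R(A)=rM\{(\tfrac12-\alpha)\log N+\gamma_\alpha\}+rL\{\tfrac12\log(\kappa N)+\gamma_\eta+\eta-\eta\log\eta\}+L\Phi(A).$$
The formula in the theorem is assembled from
$$-Mf_{H\alpha}(N)+\min_{\mathcal A}\mathcal R+KLg(\sigma_*)-\Lambda=(\Lambda+KM\alpha)\log N+\Xi L+o(L).\tag{20}$$

Now take a VB solution and put $Q_0=\sum_{h\le r}Q_h$. By Proposition 1,
$$D(Q_0)\le2D(Q)+2\sum_{h>r}s_h\le CL.$$
Lemma 3(a) gives $Q_0=P(U,V)$ for a local pair. The matrices $(Lw_{lh}/s_h)$ and $(d_{mh}/N)$, with $h\le r$, give a second factorization of the rank-$r$ matrix $Q_0/\rho$. So there is an invertible $A_L$ with
$$d_{mh}/N=(A_L(\theta_m+v_m))_h,\qquad Lw_{lh}/s_h=(A_L^{-\top}(\beta_l+u_l))_h.$$
The left sides are bounded, and the Gram matrices of $\theta+V$ and $\beta+U$ are at least $cL\,I$. Hence $A_L$ and $A_L^{-1}$ are bounded.

Outside $O(L^{1/4})$ indices, $u_l$ and $v_m$ have norm at most $\varepsilon$. This and (A3) give Eq.(19). By (A2), every limit point $A$ of $A_L$ satisfies the two nonnegativity constraints of $\mathcal A$. Also,
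$$\sum_m\Big|1-\sum_{h\le r}d_{mh}/N\Big|=\sum_{h>r}s_h/N=O(1),$$
so $\mathbf 1^\top Ay=1$ on $\operatorname{supp}\nu$. Thus $A\in\mathcal A$. Averaging over $m$ gives $s_h/(MN)\to(A\bar\theta)_h$. Arguing along subsequences, and using Lemma 3(b), we obtain
$$\sum_{h\le r}R_h\ge\min_{\mathcal A}\mathcal R-o(L),\qquad\ell(Q_0)\le\Lambda+o(L).\tag{21}$$

### F.2 Upper Bound on the Free Energy

Let $A$ minimize $\Phi$. Apply Lemma 3(c) to the documents and words at which some coordinate of $A\theta_m$ or $A^{-\top}\beta_l$ is below $\sqrt\varepsilon$. For $h\le r$, set
$$(Q_h')_{lm}=\rho\,(A^{-\top}(\beta_l+u_l))_h\,(A(\theta_m+v_m))_h.$$
These entries are $1+O(\sqrt\varepsilon)$ times their values at $U=V=0$, so they are nonnegative. The $r$ matrices sum to $P(U,V)$.

For $h>r$, set $Q_h'=y\mathbf 1^\top/M$, where $y$ is formed as follows. Give every word the value $\min(\sigma_*,t_\eta)$. Then share the excess $(\sigma_*-t_\eta)_+L$ equally among $\lceil L^{3/4}\rceil$ fixed words. The entries of $Q_h'$ are $O(L^{-3/4})$, so $Q'=(1+o(1))\mu$.

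Eq.(16) now applies to every topic. It gives $\sum_{h\le r}R_h=\mathcal R(A)+o(L)$. Since $\sigma_*/\kappa<t_\alpha$, it also gives $R_h=Lg(\sigma_*)+o(L)$ for $h>r$. By concavity,
$$\ell(Q')-\ell(P(U,V))\ge\sum_{h>r}\langle n/Q'-1,Q_h'\rangle=\sum_{h>r}(s_h-\sigma_*L)=o(L).$$
Lemma 1 and Eq.(20) give $\Delta\ge-o(1)$. When $H=r$, Eq.(21) and Lemma 1 give the opposite inequality. This proves part 2.

### F.3 Noise Fitted by a Residual Topic

Return to a VB solution. Since $(U,V)$ is local,
$$|Q_0/\mu-1|_{lm}\le C(\|u_l\|+\|v_m\|)\le\delta:=C\rho^{-1/2}.$$
Fix a constant $\rho_1\ge1$ such that $\delta\le\frac12$ for $\rho\ge\rho_1$. For $\rho<\rho_1$, the upper bound in part 1 follows from Proposition 1. So assume $\rho\ge\rho_1$.

For $P\ge0$, let
$$G(P)=\ell(Q_0+P)-\ell(Q_0)=\sum\{n\log(1+P/Q_0)-P\}.$$
This function is subadditive, and $G(P)\le\langle\zeta,P\rangle$ with $\zeta=n/Q_0-1$. By Eq.(10),
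$$\|\zeta-\xi\|^2\le C\sum_{l,m}(1+\xi_{lm})^2(\|u_l\|^2+\|v_m\|^2)\le CL/\rho.$$
So $\zeta$ obeys the same bounds (9) and (10) as $\xi$.

Fix a residual topic with $0<s\le CL$, and drop the index $h$. For $1\le T\le\tau$, split $w=w^1+w^2+w^3$ according to whether an entry lies in $[0,T]$, $(T,\tau]$ or $(\tau,\infty)$. Split $d$ in the same way. Let $Y=Y(T)\le2s$ be the sum of all entries of $w$ and $d$ that exceed $T$. We bound $G$ on the nine pieces $w^i(d^j)^\top/s$.

**The piece $(1,1)$.** Both squared norms are at most $Ts$. The operator norm bound gives $CT\sqrt{L\log L/\rho}$.

**The seven mixed pieces.** In each, one factor has $\ell^1$ norm at most $Y$, and the other has squared norm at most $Ts+\tau Y$. The row or column bound on $\zeta$ gives $C(Y/s)\sqrt{L(Ts+\tau Y)/\rho}$.

**The piece $(3,3)$.** Call it $P$, and suppose it is nonzero, so that $s>1$. Round up the entries of $w^3$ and $d^3$ to integers. Round up $1/((1-\delta)s)$ to a multiple $\lambda$ of $L^{-2}$. Put $P'=\lambda\lceil w^3\rceil\lceil d^3\rceil^\top$. Then $P/Q_0\le P'/\mu$ and $\sum P\le Y$, so
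$$G(P)\le\ell(\mu+P')+\sum(P'-P)\le\ell(\mu+P')+CY(1/\tau+\delta)+C.$$
The two rounded vectors together have $j\le Y/\tau$ nonzero entries, with sum at most $CL$. For each $j$, there are at most $(CL/j)^{2j}$ such pairs of vectors, and $O(L^2)$ values of $\lambda$. By Eq.(7) and a union bound, simultaneously for all these choices,
$$\ell(\mu+P')\le2j\log(CL/j)+5\log L\le C\sqrt{LY/\tau}+5\log L.$$

Adding the pieces gives
$$G(Q_h)\le C\Big\{T\sqrt{\frac{L\log L}\rho}+\frac Ys\sqrt{\frac{L(Ts+\tau Y)}\rho}+\sqrt{\frac{LY}\tau}+\frac Y\tau+\frac Y{\sqrt\rho}+\log L\Big\}.$$
The choice $T=\tau=\sqrt\rho$ yields
$$G(Q_h)\le C\rho^{-1/4}L+o(L).\tag{22}$$
Suppose instead that $T$ is a constant and $s\ge cL$. The choice $\tau=\max(T,\sqrt\rho L/Y)$ yields
$$G(Q_h)\le C_T\,\rho^{-1/4}\,Y(T)+o(L).\tag{23}$$
If $Y=0$, only the first piece is present, and Eq.(23) still holds.

### F.4 Lower Bound on the Free Energy

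For $\bar t>0$, define
$$\mathcal B_a(t;\bar t)=f_a(t)-\bar f_a(\bar t)-\bar f_a'(\bar t)(t-\bar t),$$
which is nonnegative by Lemma 4. For a residual topic, put $\sigma_h=s_h/L$ and
$$J_h=\sum_m\mathcal B_\alpha(d_{mh};s_h/M)+\sum_l\mathcal B_\eta(w_{lh};\sigma_h),$$
with $J_h=0$ if $s_h=0$. The linear terms sum to zero. Since $\sigma_h\le C$, Eq.(2) gives
$$R_h=Lg(\sigma_h)+J_h+o(L).$$
Combine this with Lemma 1, Eqs.(20) and (21), and the subadditivity of $G$. We obtain
$$L\Delta+\sum_{h>r}\big[L\{g(\sigma_h)-g(\sigma_*)\}+J_h\big]\le\sum_{h>r}G(Q_h)+o(L).\tag{24}$$
Each bracket is nonnegative, so Eq.(22) completes the proof of part 1.

Now let $\alpha<\alpha_{\rm c}$. Choose a compact neighborhood of $\sigma_*$ inside $(0,\min(t_\eta,\kappa t_\alpha))$. By Lemma 4, $g-g(\sigma_*)$ is bounded away from zero outside it. Eqs.(22) and (24), together with $\Delta\ge-o(1)$, force every $\sigma_h$ into this neighborhood once $\rho$ exceeds a constant.

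There, $\bar f_\alpha'(s_h/M)$ and $\bar f_\eta'(\sigma_h)$ are at most $-c$. Since $f_a(t)=o(t)$, there is a constant $T$ such that each summand of $J_h$ with argument $t>T$ is at least $ct$. Thus $J_h\ge cY(T)$. Choose $\rho_0$ so large that Eq.(23) gives
$$G(Q_h)\le J_h/2+o(L).\tag{25}$$
Eq.(24) then gives $\Delta\le o(1)$, which proves part 3.

### F.5 Strict Gain above the Condensation Threshold

Let $\alpha_{\rm c}<\alpha<\alpha_{\rm s}$, and let $\rho$ be bounded. In this subsection, constants may depend on that bound. We modify the trial assignment of Appendix F.2.

By (A3), there is a word $l_0$ for which all coordinates of $A^{-\top}\beta_{l_0}$ are at least $c$. Require $u_{l_0}=0$ in Lemma 3(c). Fix a small $a>0$, and make two changes.

- In topic $H$, move mass $aM$ from the excess in $y$ to word $l_0$. This is possible because $\sigma_*>t_\eta$.
- In the dominant topics, subtract $a/\rho$ from every coordinate of $A^{-\top}\beta_{l_0}$. These coordinates stay positive.

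The mass placed on $l_0$ and the second change together alter cell $(l_0,m)$ of $Q'$ by
$$a-a\mathbf 1^\top A(\theta_m+v_m)=-a\mathbf 1^\top v_m=O(\varepsilon).$$
So $Q'=(1+o(1))\mu$ still holds. This alteration of one row changes $\ell$ by $O(\varepsilon L)$, and the rest of topic $H$ is handled by concavity as before. Hence $\ell(Q')\ge\Lambda-o(L)$.

By Eq.(16), all terms of $\sum R_h$ keep their values up to $o(L)$ in total, except the document terms of topic $H$. Put $d^\circ=\sigma_*L/M$. Treating word $l_0$ separately in Eq.(16) gives
$$d_{mH}=(1+o(1))\big(d^\circ-a+a\,n_{l_0m}/\mu_{l_0m}\big),\qquad\sum_m(d_{mH}-d^\circ)=o(L).$$

This time we keep the term $-\mathrm{KL}(Q_H\|Q_H')$ of Lemma 1. By the log-sum inequality,
$$\sum_mf_\alpha(d_{mH})-\mathrm{KL}(Q_H\|Q_H')\le\sum_m\psi(d_{mH}),\qquad\psi(t)=t\log d^\circ-d^\circ-\log\frac{\Gamma(\alpha+t)}{\Gamma(\alpha)}.$$
The function $\psi$ is strictly concave, and $\psi(d^\circ)=f_\alpha(d^\circ)$.

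Since $\rho$ is bounded, the independent events $\{n_{l_0m}=0\}$ each have probability at least $c$. So at least $cM$ documents have $d_{mH}=d^\circ-a+o(1)$. At these values, $\psi$ lies below its tangent at $d^\circ$ by a fixed amount, and it never lies above that tangent. Therefore
$$\sum_m\psi(d_{mH})\le Mf_\alpha(d^\circ)-cL.$$
This lowers the bound of Appendix F.2 by $cL$, which proves part 4 and completes the proof of Theorem 1. □

## G Proof of Corollary 1

Combine Eq.(24) and $\Delta\ge-o(1)$ with Eq.(22) in the first case, and with Eq.(25) in the second. In both cases, $g(\sigma_h)\to g(\sigma_*)$ and $J_h=o(L)$. Lemma 4 gives $\sigma_h\to\sigma_*$.

By Lemma 4, $\mathcal B_a(t;\bar t)$ decreases strictly to zero as $t$ rises to $\min(\bar t,t_a)$, and increases strictly afterwards. It is jointly continuous. It is therefore bounded away from zero outside any neighborhood of that point, uniformly for $\bar t$ near a positive limit. Thus $J_h=o(L)$ gives the stated values of $d_{mh}$ and $w_{lh}$ outside $o(L)$ indices.

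The typical words carry $L\min(\sigma_*,t_\eta)+o(L)$ tokens, and any $o(L)$ of them carry $o(L)$ tokens. The remaining $o(L)$ words carry $L(\sigma_*-t_\eta)_++o(L)$ tokens. The comparison of $\sigma_*$ with $t_\eta$ in Lemma 4 completes the proof. □
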